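# A Cube-Root Law of Large Numbers for Stable Matchings with Any Number of Colleges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical work on college admissions and school choice often averages the outcomes of all participants in a single market. Existing laws of large numbers for such averages restrict preferences or require large colleges. We prove a concentration inequality for student-proposing deferred acceptance that does neither. Students are i.i.d., while their preferences, the priorities, the capacities and the number of colleges are arbitrary. If $L$ bounds the expected rank of a student's assignment, then at all but a small fraction of market sizes $n$, every bounded matching statistic has fluctuations $O((L^2/n)^{1/3})$. The bound does not involve the number of colleges, so it covers one-to-one markets. We show that the rate is sharp in both $n$ and $L$, and that exceptional sizes cannot be avoided. We also construct a finite sample confidence interval that is valid at every market size.

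## 1. Introduction

Administrative data often record the assignment of every student in a matching market. These assignments are not a random sample. They are produced jointly by one mechanism, and a change in one student's application can alter all of them. It is therefore unclear whether a match rate or a sorting measure computed from one market would be reproduced by another cohort from the same population.

Schwartz and Song (2021) posed this question for statistics of the form
$$
\hat\theta_n=\frac1n\sum_{i=1}^n\tau(S_i,Y_{i,n}),
$$
where $S_i$ is the type of student $i$, $Y_{i,n}$ is her assignment in a market with $n$ students, and $\tau$ is bounded. They used McDiarmid's inequality, assuming that the colleges' priority scores become identical at a rate faster than $n^{-1/2}$. They showed by example that the bounded difference property can fail when colleges disagree more, and they left inference as an open problem.

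In this paper, we show that no agreement among colleges is needed. Fix the colleges and the distribution of students, and let the matching be the student-optimal stable matching. Let $L$ bound the expected rank of a student's assignment; one plus the expected length of her list will always do. Our main result is that, for all but a fraction $\delta$ of the sizes $n\in[N,2N)$,
$$
\mathbf P\{|\hat\theta_n-\mathbf E\hat\theta_n|\ge t\}\le 2\exp\left(-\frac{c\,\delta^2nt^3}{L^2}\right)\tag{1}
$$
for every $t>0$ and every $\tau$ with values in $[0,1]$. The constant $c>0$ is absolute. There may be two colleges, or more colleges than students. The colleges may also use any substitutable choice rules that satisfy the law of aggregate demand.

The resulting rate $(L^2/n)^{1/3}$ is the best possible. We construct markets in which one statistic has fluctuations of this order at every size in $[N,2N]$. Hence $L=o(\sqrt n)$ is the exact range in which a law of large numbers holds at most sizes for all preferences. Even with lists of length two, there is no general central limit theorem at the rate $\sqrt n$. For inference, we give a confidence interval whose width is computed by deleting students at random and rerunning the mechanism.

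Our method has two steps. First, we show that the harm done by extra students can be undone by deleting students at random: if each student is deleted with probability $\gamma$, then $r$ extra students leave at most $r/\gamma$ others worse off in expectation. This step uses rejection chains, as in Blum, Roth and Rothblum (1997), Immorlica and Mahdian (2005), Kojima and Pathak (2009), and Schwartz and Song (2021). Second, we show that a market conditioned on a rare event can be placed, with few exceptions, between a slightly smaller and a slightly larger typical market. This step combines the coupling method of Marton (1986) with the sprinkling idea familiar from percolation.

The closest earlier results approximate the market by deterministic cutoffs. With a fixed number of colleges, Azevedo and Leshno (2016) proved convergence when the limit economy has a unique stable matching, and showed that uniqueness is generic. Che, Kim and Kojima (2019) treated more general college preferences. Agarwal and Somaini (2018) and Munro (2025) developed asymptotic inference under smoothness conditions. Vijaykumar (2021) proved that the cutoffs of random serial dictatorship concentrate when the number of schools grows, provided that capacities are large.

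With small capacities, cutoffs remain random, and an average can concentrate only through cancellation across colleges. In that regime, Menzel (2015) obtained limits under independent taste shocks with extreme value tails. Arnosti (2022) proposed a model for general type distributions and demonstrated its accuracy numerically. To our knowledge, (1) is the first concentration inequality that allows both arbitrary preferences and arbitrary capacities.

Section 2 introduces the model. Section 3 states the results, discusses the argument and gives examples. Section 4 concludes. The remaining proofs are in the appendix.

## 2. A College Admissions Model

### 2.1. Two-Sided Matching

Let $M=\{1,\dots,m\}$ be the set of colleges and let $M'=M\cup\{0\}$, where $0$ means being unmatched. A student's type $s$ belongs to a standard Borel space $\mathcal S$. It records her characteristics, her scores, and a strict preference $\succ_s$ over $M'$. Her **list** consists of the colleges she prefers to $0$, in order. We identify a student with her type, and call a finite set $A\subset\mathcal S$ a **market**. All maps are assumed measurable.

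From a finite set $A$ of applicants, college $j$ rejects a subset $R_j(A)\subset A$.

**Assumption 2.1.** For every $j\in M$, all finite $A\subset B$ and all $s$,

(i) $R_j(A)\subset R_j(B)$;

(ii) $|R_j(A\cup\{s\})|\le|R_j(A)|+1$.

These conditions are substitutability and the law of aggregate demand (Hatfield and Milgrom, 2005). The leading case is the **quota model**. There, college $j$ has a strict priority order over types and keeps its $q_j$ best acceptable applicants, or all of them if there are fewer.

A **run** of deferred acceptance for a market $A$ is a sequence of steps of the following kind. A student is **free** if no college holds her and she has not exhausted her list. At each step, one free student applies to the next college $j$ on her list. College $j$ applies $R_j$ to the set of all students who have applied to it so far, and holds those it does not reject. By Assumption 2.1, rejections are permanent, and each application causes at most one new rejection. A run is **complete** if no student is free at its end.

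The following fact is classical (see McVitie and Wilson, 1971, and Crawford, 1991).

**Lemma 2.1.** *Let $A\subset B$. Take any run for $A$, and a run for $B$ at whose end no student of $A$ is free. Then every application and every rejection in the first run occurs in the second.*

**Proof:** Consider the first application in the first run that is missing from the second. The applicant had been rejected by all earlier colleges on her list, on the basis of applications that also occur in the second run. By Assumption 2.1(i), these colleges reject her in the second run too. She is then free at its end, a contradiction. The claim about rejections follows from Assumption 2.1(i). ∎

Thus all complete runs for $A$ give the same assignment $\mu_A:A\to M'$. It is the student-optimal stable matching (Gale and Shapley, 1962; Hatfield and Milgrom, 2005). Moreover,
$$
\mu_A(s)\succeq_s\mu_B(s)\quad\text{whenever }s\in A\subset B.\tag{2}
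$$

### 2.2. Random Preferences with Unrestricted Heterogeneity

**Assumption 2.2.** The types $S_1,S_2,\dots$ are i.i.d. with an atomless distribution $P$.

Atoms can always be removed by adding a lottery number to the type. A student's preferences, scores and characteristics may be dependent in any way. If the colleges have random characteristics, our statements apply conditionally on them. Assumptions 2.1 and 2.2 are maintained throughout.

We call $(M,(R_j)_{j\in M},P)$ the **environment**. It is held fixed when we compare market sizes. Since all our constants are absolute, the results also apply to sequences of environments.

### 2.3. Generation of Matching Outcomes

For $i\le n$, let $Y_{i,n}=\mu_{\{S_1,\dots,S_n\}}(S_i)$. Let $L_n$ be the expected rank of $Y_{1,n}$ in student 1's preference over $M'$, the best outcome having rank 1. By (2), $L_n$ is nondecreasing and
$$
\mathbf P\{Y_{1,a}\ne Y_{1,b}\}\le L_b-L_a\quad\text{for }a\le b.\tag{3}
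$$
Define the **sensitivity** of the market at size $n$ by
$$
\Gamma_n=1\vee\max_{1\le a\le n<b\le 2n}\frac{n}{b-a}\,\mathbf P\{Y_{1,a}\ne Y_{1,b}\}.
$$
Thus, changing the number of students by $\varepsilon n$ changes a given student's assignment with probability at most $\varepsilon\Gamma_n$.

## 3. The Cube-Root Law for a Large Stable Matching

### 3.1. The Main Results

For a map $\tau:\mathcal S\times M'\to[0,1]$, let
$$
\hat\theta_n=\frac1n\sum_{i=1}^n\tau(S_i,Y_{i,n}),\qquad\theta_n=\mathbf E\hat\theta_n .
$$
Other bounded maps are handled by rescaling. The following theorem is the main result of the paper.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following hold in every environment.*

*(i) For all $n\ge1$, all $\tau$ and all $t>0$,*
$$
\mathbf P\{|\hat\theta_n-\theta_n|\ge t\}\le2\exp\left(-\frac{c\,nt^3}{\Gamma_n^2}\right).
$$

*(ii) For all $N\ge1$ and $\lambda>0$, at most $4NL_{4N}/\lambda$ integers $n\in[N,2N)$ have $\Gamma_n>\lambda$.*

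Taking $\lambda=4L_{4N}/\delta$ gives (1), with $c/16$ in place of $c$. The exceptional sizes do not depend on $\tau$ or $t$.

**Corollary 3.1.** *Let $\sigma_n$ be the supremum over $\tau$ of the standard deviation of $\hat\theta_n$. For an absolute constant $C$,*
$$
\frac1N\sum_{n=N}^{2N-1}\sigma_n\le C\left(\frac{L_{4N}^2}{N}\right)^{1/3}.
$$
*Moreover, for each $t>0$, at most $CL_{4N}\sqrt N\,t^{-3/2}$ integers $n\in[N,2N)$ have $\sigma_n>t$.*

With bounded lists, therefore, fluctuations of a fixed magnitude can occur at only $O(\sqrt N)$ of the $N$ sizes. The next theorem shows that the rate is sharp.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. For all integers $N$ and $\ell$ with $2\le\ell\le c_0\sqrt N$, there is a quota model with lists of length at most $\ell$ and at most $(N\ell)^{1/3}$ colleges in which*
$$
\inf_{y\in\mathbf R}\mathbf P\left\{|\hat\theta_n-y|\ge c_0\left(\frac{\ell^2}{N}\right)^{1/3}\right\}\ge c_0\quad\text{for every }n\in[N,2N].
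$$
*Here $\hat\theta_n$ is the fraction of students assigned to a college in an odd position on their list.*

In particular, when lists have length of order $\sqrt N$, the law of large numbers can fail at every size in $[N,2N]$.

A researcher does not know whether the observed market size is exceptional. This can be dealt with using the data. A **$p$-thinning** of a market is obtained by deleting each student independently with probability $p$. Fix integers $n$ and $k$ with $1\le k\le n/5$, and put $\bar n=n+2k$. For a market $B$ of $\bar n$ students, define
$$
\hat d(B)=1-\frac1{\bar n}\,\mathbf E\big[\,|\{s\in B':\mu_{B'}(s)=\mu_B(s)\}|\ \big|\ B\big],
$$
where $B'$ is a $(5k/n)$-thinning of $B$. This is the expected fraction of students who are deleted or reassigned. It can be computed from the lists and the colleges' rules, without knowing $P$.

**Theorem 3.3.** *Let $\hat d=\hat d(\{S_1,\dots,S_{\bar n}\})$. In every environment, for all $1\le k\le n/5$, all $\tau$ and all $\alpha\in(0,1)$,*
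$$
\mathbf P\left\{|\hat\theta_{\bar n}-\theta_n|\le\hat d+\frac8{\sqrt k}+\frac{6n}{k^2}\ln\frac2\alpha\right\}\ge1-\alpha .
$$
*Furthermore, $\mathbf E\hat d\le14\,\Gamma_nk/n$.*

Suppose that $L\ge L_{4N}$ and that $k$ is of order $(n^2/L)^{1/3}$. For fixed $\alpha$, the interval then has expected length $O(\delta^{-1}(L^2/n)^{1/3})$ at all but a fraction $\delta$ of the sizes in $[N,2N)$. Its coverage is guaranteed at all sizes. Note that its target is the mean in a market with $2k$ fewer students than the observed one, a vanishing fraction of the total. The constants are conservative.

Finally, the researcher may know only that the observed matching is stable, as in Schwartz and Song (2021). The number of colleges must then enter the bound, because one coin toss could select among the stable matchings of many small submarkets. The same argument gives the following extension.

**Theorem 3.4.** *In the quota model, let $\hat\theta_n(\nu)$ be the statistic computed from a stable matching $\nu$ of $\{S_1,\dots,S_n\}$. For all $t\ge45\sqrt{m\Gamma_n/n}$,*
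$$
\mathbf P\left\{\max_\nu|\hat\theta_n(\nu)-\theta_n|\ge t\right\}\le2\exp\left(-\frac{c\,nt^3}{\Gamma_n^2}\right).
$$

### 3.2. Discussion

The following lemma takes the place of a bounded difference condition. One student can start an arbitrarily long rejection chain, but the chain ends as soon as it reaches a deleted student.

**Lemma 3.1.** *Let $A$ and $B$ be fixed markets, let $r=|A\setminus B|$, and let $A'$ be a $\gamma$-thinning of $A$, where $0<\gamma<1$. Let*
$$
W=|\{s\in A'\cap B:\mu_B(s)\succ_s\mu_{A'}(s)\}|.
$$
*Then $\mathbf EW\le r(1-\gamma)/\gamma$ and $\mathbf Ee^{\gamma W/2}\le2^r$.*

**Proof:** Start with a complete run for $B$, and continue it as a run for $A\cup B$ by introducing the $r$ new students one at a time. Each new student starts a chain. The current student applies to her next college, and the student rejected as a result, if any, becomes the current student. The chain ends when nobody is rejected or the current student has exhausted her list.

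We add one more way for a chain to end. When a student of $A\cap B$ is rejected for the first time in this continuation, we inspect whether she was deleted from $A$. If she was, the chain ends and she never applies again.

After the last chain, no student of $A'$ is free. A student $s$ counted in $W$ is rejected by $\mu_B(s)$ in a complete run for $A'$. By Lemma 2.1, she is also rejected by it in our run, necessarily during the continuation. She was therefore inspected and found not to be deleted.

Each inspection concerns a new student. So it finds a deletion with conditional probability $\gamma$, and each deletion found ends one of the $r$ chains. Hence $W$ is stochastically dominated by a sum of $r$ independent variables that take the value $x=0,1,\dots$ with probability $\gamma(1-\gamma)^x$. Each has mean $(1-\gamma)/\gamma$. Since
$$
(1-\gamma)e^{\gamma/2}\le\frac{1-\gamma}{1-\gamma/2}\le1-\frac\gamma2,\tag{4}
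$$
its moment generating function at $\gamma/2$ is $\gamma/(1-(1-\gamma)e^{\gamma/2})\le2$. ∎

Write $D(\cdot\|\cdot)$ for relative entropy. We use Lemma 3.1 to prove the next result, which yields both Theorem 3.1(i) and Theorem 3.3.

**Proposition 3.1.** *Let $1\le k\le n/5$ and $\bar n=n+2k$. Let $Q$ and $\bar Q$ be distributions on $\mathcal S^n$ and $\mathcal S^{\bar n}$ for which $H=D(Q\|P^n)$ and $\bar H=D(\bar Q\|P^{\bar n})$ are finite. Then a market $A$ drawn from $Q$ and a market $B$ drawn from $\bar Q$ can be coupled so that $G=|\{s\in A\cap B:\mu_A(s)=\mu_B(s)\}|$ satisfies*
$$
\mathbf E\left[1-\frac G{\bar n}\right]\le\mathbf E\hat d(B)+\frac8{\sqrt k}+\frac{6n(H+\bar H)}{k^2}.
$$

The exponent $1/3$ can be understood as follows. Suppose that the entropies are bounded. Because $B$ has $2k$ spare students, we can place $A$ inside $B$ with about $n/k$ exceptions. By Lemma 3.1, each exception affects about $n/k$ students. The change in market size affects about $\Gamma_nk$ more. The total, $n^2/k^2+\Gamma_nk$, has minimum of order $(n\Gamma_n)^{2/3}$.

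The next two examples show why the theorem has exceptional sizes and why it involves the rank.

**Example 3.1.** There are two colleges with $q$ seats each. A student has an empty list with probability $1/2$, and otherwise lists both colleges in random order. Each college gives priority to students who rank it second, and breaks ties by lottery.

Let $n=4q$. By Lemma 5.3 in the appendix, the following holds with probability tending to one. The fraction of students receiving a first-listed college is at least $0.4$ if at most $2q$ students apply, and at most $0.1$ otherwise. Both cases have probability tending to $1/2$. Both probabilities stay bounded away from zero for $|n-4q|\le\sqrt q$. So the law of large numbers fails on a window of order $\sqrt n$, matching the count in Corollary 3.1. The abrupt effect of one extra applicant resembles the one found by Ashlagi, Kanoria and Leshno (2017). □

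**Example 3.2.** There are $n$ colleges with one seat each. All students rank them in the order $1,\dots,n$. All colleges rank students by a score $X_i$ that is uniform on $[0,1]$. Take $\tau(S_i,j)=1\{X_i>1-j/n\}$.

College $j$ receives the student with the $j$-th highest score. The uniform quantile process converges to a Brownian bridge, so $\hat\theta_n$ converges in distribution to the time that a Brownian bridge spends above zero. By Lévy's theorem, this time is uniform on $[0,1]$. Thus even identical priorities do not ensure a law of large numbers.

This example satisfies the assumptions of Schwartz and Song (2021). It shows that the logarithmic dependence on $m$ stated in their Theorem 3.1 cannot hold for statistics that sum over all colleges. Their proof applies a bound for a single college to that sum. □

### 3.3. Examples

**3.3.1. Matching Probabilities.** Taking $\tau(s,j)=1\{s\in E,\ j\in J\}$ gives the fraction of students who have a type in $E$ and attend a college in $J$. Suppose that only a uniformly random sample of $n_0$ students is observed. By Hoeffding's inequality for sampling without replacement, the sample fraction is within $t$ of $\hat\theta_n$ except with probability $2e^{-2n_0t^2}$. Thus Theorem 3.1 also covers partially observed markets.

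**3.3.2. Sorting.** Let $X_i$ be a real characteristic of student $i$, and let $Z_j$ be a real characteristic of $j\in M'$. Rank-based measures of assortative matching are computed from
$$
\hat F_n(x,z)=\frac1n\sum_{i=1}^n1\{X_i\le x,\ Z_{Y_{i,n}}\le z\}.
$$
The next result gives uniform convergence for any number of colleges.

**Corollary 3.2.** *For all $t>0$,*
$$
\mathbf P\left\{\sup_{x,z}|\hat F_n(x,z)-\mathbf E\hat F_n(x,z)|\ge t+\frac2n\right\}\le8n^2\exp\left(-\frac{c\,nt^3}{\Gamma_n^2}\right).
$$

## 4. Conclusion

At most market sizes, averages of deferred acceptance outcomes obey a law of large numbers whenever the expected rank is $o(\sqrt n)$. No condition on priorities, capacities or the number of colleges is required, and the worst-case rate is $(L^2/n)^{1/3}$.

We leave two questions open. One is whether the college-optimal stable matching also satisfies a bound that is free of $m$. The other is whether an interval as short as that of Theorem 3.3 can cover the mean at exactly the observed size, at every size.

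## 5. Appendix: Proofs

We use the convexity of relative entropy, its chain rule, and the variational inequality
$$
\mathbf E_\pi\phi\le D(\pi\|\beta)+\ln\mathbf E_\beta e^\phi,\tag{5}
$$
valid for probability measures $\pi,\beta$ and bounded $\phi$. Under a distribution that is absolutely continuous with respect to a power of $P$, the coordinates are almost surely distinct and so form a market.

Until the end of the proof of Theorem 3.4, we take $1\le k\le n/5$ and write
$$
n_1=n+k,\qquad\bar n=n+2k,\qquad\varepsilon=k/\bar n,\qquad\gamma=k/n_1 .
$$
Note that $n_1=(1-\varepsilon)\bar n$, $\varepsilon\le1/7$ and $1/\varepsilon\le7n/(5k)$.

**Lemma 5.1.** *Let $Q_1$ and $\bar Q$ be distributions on $\mathcal S^{n_1}$ and $\mathcal S^{\bar n}$ for which $H_1=D(Q_1\|P^{n_1})$ and $\bar H=D(\bar Q\|P^{\bar n})$ are finite. We can jointly construct $\xi\sim Q_1$, $\zeta\sim\bar Q$ and a set $B_1$ with the following properties. Let $A_1$ and $B$ be the sets of coordinates of $\xi$ and $\zeta$. Given $\zeta$, the set $B_1$ is a $2\varepsilon$-thinning of $B$, and*
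$$
\mathbf E\big[|A_1\setminus B|+|B_1\setminus A_1|\big]\le\frac{7n}{2k}(H_1+\bar H)+\sqrt k .
$$

**Proof:** We generate $(\xi_1,\dots,\xi_{\bar n})$ with distribution $Q_1\otimes P^k$ and keep its first $n_1$ coordinates. There are $\bar n$ steps. Step $t$ generates $\zeta_t$ and at most one new coordinate of $\xi$.

Let $g_t$ be the conditional $P$-density under $\bar Q$ of $\zeta_t$ given $\zeta_1,\dots,\zeta_{t-1}$. Let $f_t$ be the conditional $P$-density under $Q_1\otimes P^k$ of the next coordinate of $\xi$ given those already generated. Put
$$
\kappa_t=\int((1-\varepsilon)f_t-g_t)_+\,dP .
$$
Draw $\zeta_t$ from $g_t$, and draw an independent uniform variable $U_t$ on $[0,1]$. Include $\zeta_t$ in $B_1$ if $U_t\le1-2\varepsilon$. Then proceed as follows.

- If $U_tg_t(\zeta_t)\le(1-\varepsilon)f_t(\zeta_t)$, *copy* $\zeta_t$ as the next coordinate of $\xi$. This has probability $1-\varepsilon-\kappa_t$.
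- Otherwise, with probability $\kappa_t/(\varepsilon+\kappa_t)$, make an *extra draw*: generate the next coordinate of $\xi$ from the density $((1-\varepsilon)f_t-g_t)_+/\kappa_t$. With the remaining probability, generate no coordinate of $\xi$.

Given the past, a new coordinate of $\xi$ is generated with sub-probability density
$$
\min\{g_t,(1-\varepsilon)f_t\}+((1-\varepsilon)f_t-g_t)_+=(1-\varepsilon)f_t .
$$
So it is generated with probability $1-\varepsilon$, and it then has density $f_t$. The number $T$ of coordinates generated is binomial with parameters $\bar n$ and $1-\varepsilon$. After the last step, generate the remaining coordinates of $\xi$ from their conditional densities. Both vectors have the required distributions. Also, $(U_t)$ is independent of $\zeta$, so $B_1$ is a $2\varepsilon$-thinning of $B$.

An extra draw occurs at step $t$ with conditional probability $\kappa_t$. The conditional probability that $\zeta_t$ belongs to $B_1$ but is not copied is
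$$
\kappa_t'=\int((1-2\varepsilon)g_t-(1-\varepsilon)f_t)_+\,dP\le\int((1-\varepsilon)g_t-f_t)_+\,dP .
$$
An element of $A_1\setminus B$ is an extra draw or one of the $(n_1-T)_+$ kept coordinates generated after the last step. An element of $B_1\setminus A_1$ was not copied, or was copied to one of $(T-n_1)_+$ discarded positions. Since $\mathbf E|T-n_1|\le\sqrt k$,
$$
\mathbf E\big[|A_1\setminus B|+|B_1\setminus A_1|\big]\le\mathbf E\sum_t(\kappa_t+\kappa_t')+\sqrt k .
$$

For $x\ge y\ge0$, we have
$$
x-y\le2\sqrt x(\sqrt x-\sqrt y)\le\varepsilon x+(\sqrt x-\sqrt y)^2/\varepsilon.
$$
For a density $f$, put $\mathrm{Ent}(f)=\int f\ln f\,dP$. The inequality $\ln x\ge2(1-x^{-1/2})$ gives $\int(\sqrt f-1)^2dP\le\mathrm{Ent}(f)$. Therefore,
$$
\kappa_t+\kappa_t'\le\frac1\varepsilon\int(\sqrt{f_t}-\sqrt{g_t})^2dP\le\frac2\varepsilon\big(\mathrm{Ent}(f_t)+\mathrm{Ent}(g_t)\big).
$$
By the chain rule, $\mathbf E\sum_t\mathrm{Ent}(g_t)=\bar H$. The quantity $(1-\varepsilon)\mathbf E\sum_t\mathrm{Ent}(f_t)$ is the expected sum of $\mathrm{Ent}(f_t)$ over the steps that generate a coordinate of $\xi$. By the chain rule again, it is at most $H_1$. The result follows because $2/(\varepsilon(1-\varepsilon))\le7n/(2k)$. ∎

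**Proof of Proposition 3.1:**

*Step 1: Enlarging $A$.* Choose a uniformly random $k$-element subset $I$ of $\{1,\dots,n_1\}$. Form a vector $\xi$ by filling the positions in $I$ with independent draws from $P$, and the other positions with an independent vector drawn from $Q$. Then $A=\{\xi_i:i\notin I\}$ is a market drawn from $Q$.

Let $Q_1$ be the distribution of $\xi$, and let $\pi_\xi$ be the conditional distribution of $I$ given $\xi$. Let $\beta$ be the distribution of a set containing each of the $n_1$ indices independently with probability $\gamma$. Define
$$
H_1=D(Q_1\|P^{n_1}),\qquad H_2=\mathbf E\,D(\pi_\xi\|\beta),\qquad\beta_k=\beta\{|I|=k\}.
$$
By convexity, $H_1\le H$. The pair $(\xi,I)$ has relative entropy $H+\ln(1/\beta_k)$ with respect to $P^{n_1}\otimes\beta$. By the chain rule, this equals $H_1+H_2$.

Under $\beta$, the size $|I|$ has mean and mode $k$ and variance at most $k$. Chebyshev's inequality puts mass at least $3/4$ on at most $5\sqrt k$ values, so $\beta_k\ge1/(7\sqrt k)$. Hence
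$$
H_1\le H,\qquad H_2\le H+\ln(7\sqrt k)\le H+2\sqrt k.\tag{6}
$$

*Step 2: The coupling.* Construct $(\xi,\zeta,B_1)$ by Lemma 5.1, and put $r_1=|A_1\setminus B|$ and $r_2=|B_1\setminus A_1|$.

Next generate $I$ from $\pi_\xi$, one index at a time, using fresh independent uniform variables $U_i'$. Include $i$ in $I$ if $U_i'\le p_i$, where $p_i$ is its conditional inclusion probability given $\xi$ and the earlier decisions. Let $I'=\{i:U_i'\le2\gamma\}$. Applying (5) to an indicator gives
$$
D(\mathrm{Ber}(p)\|\mathrm{Ber}(\gamma))\ge p-\ln(1+(e-1)\gamma)\ge p-2\gamma .
$$
By the chain rule, $\mathbf E|I\setminus I'|=\mathbf E\sum_i(p_i-2\gamma)_+\le H_2$.

Obtain $B_2$ from $B_1$ by deleting the students $\xi_i$ with $i\in I'$, and by deleting each student of $B_1\setminus A_1$ independently with probability $2\gamma$. Then
$$
\mathbf E|B_2\setminus A|\le\mathbf Er_2+\mathbf E|I\setminus I'|\le\mathbf Er_2+H_2.\tag{7}
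$$
Let $B_3$ be a $\gamma$-thinning of $B_2$, made with fresh randomness.

The set $I'$ is independent of $(\xi,\zeta,B_1)$. Given $B$, the set $B_3$ is therefore a thinning of $B$ with deletion probability at most $2\varepsilon+3\gamma\le5k/n$. Let $F=\{s\in B_3:\mu_{B_3}(s)=\mu_B(s)\}$. By (2), deleting further students from $B_3$ can only shrink $F$. Thus
$$
\mathbf E|F|\ge\bar n\,(1-\mathbf E\hat d(B)).\tag{8}
$$

*Step 3: Comparing the assignments.* Define
$$
W_1=|\{s\in A\cap B:\mu_B(s)\succ_s\mu_A(s)\}|,\qquad W_2=|\{s\in B_3\cap A:\mu_A(s)\succ_s\mu_{B_3}(s)\}|.
$$
If $s\in F\cap A$ is counted in neither $W_1$ nor $W_2$, then
$$
\mu_B(s)=\mu_{B_3}(s)\succeq_s\mu_A(s)\succeq_s\mu_B(s),
$$
so $s$ is counted in $G$. Consequently,
$$
G\ge|F|-|B_3\setminus A|-W_1-W_2.\tag{9}
$$

Condition on $(\xi,\zeta,B_1)$. If $I$ had distribution $\beta$, then $A$ would be a $\gamma$-thinning of $A_1$. So Lemma 3.1 gives $\mathbf E_\beta e^{\gamma W_1/2}\le2^{r_1}$. The actual conditional distribution of $I$ is $\pi_\xi$. Applying (5) and taking expectations, we get
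$$
\gamma\,\mathbf EW_1\le2\ln2\cdot\mathbf Er_1+2H_2.\tag{10}
$$
Now condition on $(A,B_2)$ and apply Lemma 3.1 to the pair $(B_2,A)$. Together with $B_3\subset B_2$ and (7), this gives
$$
\gamma\,\mathbf E\big[W_2+|B_3\setminus A|\big]\le\mathbf E|B_2\setminus A|\le\mathbf Er_2+H_2 .
$$
Add these two bounds, and use Lemma 5.1, (6) and $n/k\ge5$:
$$
\begin{aligned}
\gamma\,\mathbf E\big[W_1+W_2+|B_3\setminus A|\big]
&\le1.4\left(\frac{7n}{2k}(H+\bar H)+\sqrt k\right)+3H+6\sqrt k\\
&\le\frac{6n}k(H+\bar H)+8\sqrt k .
\end{aligned}
$$
Since $\gamma\bar n\ge k$, the result follows from (8) and (9). ∎

The empirical distributions of (type, assignment) in $A$ and in $B$ have common mass at least $G/\bar n$. As $0\le\tau\le1$, Proposition 3.1 implies
$$
\big|\mathbf E_Q\hat\theta_n-\mathbf E_{\bar Q}\hat\theta_{\bar n}\big|\le\mathbf E_{\bar Q}\hat d+\frac8{\sqrt k}+\frac{6n(H+\bar H)}{k^2}.\tag{11}
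$$

**Proof of Theorem 3.3:** For $u>0$, let
$$
E=\{\hat\theta_{\bar n}-\theta_n\ge\hat d+8/\sqrt k+u\},
$$
and suppose that $\mathbf P(E)>0$. Apply (11) with $Q=P^n$ and $\bar Q=P^{\bar n}(\cdot\mid E)$. Then $H=0$ and $\bar H=\ln(1/\mathbf P(E))$, and we obtain $u\le6n\bar H/k^2$. That is, $\mathbf P(E)\le e^{-k^2u/(6n)}$. The lower tail is treated in the same way. Choosing $u=(6n/k^2)\ln(2/\alpha)$ proves the first claim.

For the second claim, let $R$ be binomial with parameters $\bar n-1$ and $5k/n$, independent of the types. Then $\mathbf ER\le7k$. By exchangeability,
$$
\mathbf E\hat d\le5k/n+\mathbf P\{Y_{1,\bar n-R}\ne Y_{1,\bar n}\}.
$$
Given $R$, put $a=\min\{\bar n-R,n\}$. By (2), the last event implies $Y_{1,a}\ne Y_{1,\bar n}$, which has conditional probability at most $\Gamma_n(R+2k)/n$. Thus $\mathbf E\hat d\le(5+9\Gamma_n)k/n\le14\Gamma_nk/n$. ∎

**Proof of Theorem 3.1:** (i) Let $\Delta=14\Gamma_nk/n+8/\sqrt k$. Taking $Q=P^n$ and $\bar Q=P^{\bar n}$ in (11) gives $|\theta_n-\theta_{\bar n}|\le\Delta$.

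Next keep $\bar Q=P^{\bar n}$, and let $Q$ be $P^n$ conditioned on $\{\hat\theta_n-\theta_{\bar n}\ge\Delta+u\}$. As in the previous proof, this event has probability at most $e^{-k^2u/(6n)}$. The same holds for the lower tail. Hence
$$
\mathbf P\left\{|\hat\theta_n-\theta_n|\ge\frac{28\Gamma_nk}n+\frac{16}{\sqrt k}+u\right\}\le2e^{-k^2u/(6n)}.\tag{12}
$$

Set $c=1/(2\cdot10^6)$ and $x=nt^3/\Gamma_n^2$. The claim is trivial if $t>1$ or $x<10^6$. Otherwise take $k=\lfloor nt/(100\Gamma_n)\rfloor$ and $u=t/4$. Then
$$
n/5\ge k\ge nt/(200\Gamma_n)\ge5000/t^2 .
$$
The threshold in (12) is at most $(0.28+0.23+0.25)t<4t/5$. The exponent satisfies $k^2u/(6n)\ge x/960000\ge cx$. This proves (i).

(ii) The claim is trivial for $\lambda<1$, so let $\lambda\ge1$. By (3), each $n\in[N,2N)$ with $\Gamma_n>\lambda$ lies in an integer interval $[a,b)\subset[1,4N)$ with
$$
b-a\le\frac{2N}\lambda(L_b-L_a).
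$$
Choose a minimal family of such intervals covering all these $n$. No integer lies in more than two of them. Since $L_n$ is nondecreasing, their total length is at most $(2N/\lambda)\cdot2L_{4N}$. ∎

**Proof of Corollary 3.1:** Integrating the bound in Theorem 3.1(i) gives $\sigma_n\le C_1(\Gamma_n^2/N)^{1/3}$ for $n\ge N$, with $C_1$ absolute. By Theorem 3.1(ii),
$$
\frac1N\sum_{n=N}^{2N-1}\Gamma_n^{2/3}\le\int_0^\infty\min\{1,4L_{4N}y^{-3/2}\}\,dy=3(4L_{4N})^{2/3}.
$$
This proves the first claim. For the second, take $\lambda=\sqrt N(t/C_1)^{3/2}$ in Theorem 3.1(ii). ∎

In the quota model, every market has a stable matching that is worst for all students simultaneously (Roth and Sotomayor, 1990, Chapter 5).

**Lemma 5.2.** *Consider the quota model in the setting of Lemma 3.1. Let $\nu$ be the student-worst stable matching of $A'$, and let $W^*=|\{s\in A'\cap B:\mu_B(s)\succ_s\nu(s)\}|$. Then $\mathbf Ee^{\gamma W^*/2}\le2^{r+m}$.*

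**Proof:** Call the students counted in $W^*$ losers, and let $J$ be the set of their colleges under $\mu_B$. Take a loser $s$ and let $j=\mu_B(s)$. By stability of $\nu$, college $j$ is filled under $\nu$ with students of higher priority than $s$. Suppose that such a student $s'$ belongs to $B$. Stability of $\mu_B$ implies that either $\mu_B(s')=j$ or $s'$ is a loser. In both cases, $\mu_B(s')\in J$.

Thus at least $\sum_{j\in J}q_j-r$ students of $\mu_B^{-1}(J)$ belong to $A'$. Let $u_j$ and $z_j$ be the numbers of retained and deleted students in $A\cap\mu_B^{-1}(j)$. We have shown that $\sum_{j\in J}z_j\le r$. Also, $W^*\le\sum_{j\in J}u_j$. Therefore,
$$
e^{\gamma W^*/2}\le2^r\prod_{j\in J}e^{\gamma u_j/2}2^{-z_j}\le2^r\prod_{j\in M}\left(1+e^{\gamma u_j/2}2^{-z_j}\right).
$$
The factors in the last product are independent. Each has mean at most 2, because $(1-\gamma)e^{\gamma/2}+\gamma/2\le1$ by (4). ∎

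**Proof of Theorem 3.4:** In the proof of Proposition 3.1, define $W_1$ using the student-worst stable matching of $A$ in place of $\mu_A$. A student $s\in F\cap A$ counted in neither $W_1$ nor $W_2$ then receives $\mu_B(s)$ in every stable matching of $A$. By Lemma 5.2, inequality (10) holds with $r_1+m$ in place of $r_1$.

Hence (11) holds with $\hat\theta_n$ replaced by $\max_\nu\hat\theta_n(\nu)$ or $\min_\nu\hat\theta_n(\nu)$, after adding $2m/k$ to its right side. So (12) holds for $\max_\nu|\hat\theta_n(\nu)-\theta_n|$, after adding $2m/k$ to the threshold. With $k$ chosen as before, $2m/k\le400m\Gamma_n/(nt)\le t/5$. The threshold thus remains below $t$. ∎

For the lower bound, we use the following submarket. A **ring** has $\ell\ge2$ colleges, indexed by the integers modulo $\ell$, with $q$ seats each. Put $K=\ell q$. A student of the ring has a start $a$, a length $T\in\{2,\dots,\ell\}$ and a lottery number. Her list is $a+1,\dots,a+T$, and her application to college $a+r$ is said to have **stage** $r$. Every college finds all its applicants acceptable. It ranks them first by later stage, then by larger $T$, and then by lottery number.

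For $2\le r\le\ell$, let $v_{r,a}$ be the number of students with start $a$ and $T\ge r$, and let $V_r=\sum_av_{r,a}$. We say that level $r$ is **balanced** if
$$
\Big|\sum_{a\in\mathcal I}(v_{r,a}-q)\Big|\le q/10
$$
for every arc $\mathcal I$ of the ring, including the whole ring.

**Lemma 5.3.** *Suppose that level $r$ is balanced, and consider a complete run.*

*(i) If $V_r\le K$, each college receives at most $q/10$ applications of stage $r$ or later.*

*(ii) If $V_r>K$, each college receives at least $4q/5$ applications of stage $r$.*

**Proof:** Write $v_a=v_{r,a}$.

(i) Let
$$
y_a=\max_{0\le h<\ell}\ \sum_{b=a-h+1}^a(v_b-q),
$$
an empty sum being zero. Then $0\le y_a\le q/10$. Since $V_r\le K$, we also have $y_a\ge y_{a-1}+v_a-q$.

We claim that two properties hold throughout the run. First, no application of stage $r$ has been rejected. Second, for every $a$, at most $y_a$ students with start $a$ and $T\ge r$ have been rejected at stage $r-1$.

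Suppose that both hold before some step. After that step, college $a+r-1$ has no applications of stage later than $r$, and at most $y_{a-1}\le q$ of stage $r$. Next in its priority order come the at most $v_a$ applicants with start $a$ and $T\ge r$. The college rejects nobody from the first group, and at most $(y_{a-1}+v_a-q)_+\le y_a$ students from the second. This proves the claim, and (i) follows.

(ii) By Lemma 2.1, we may remove all students with $T<r$. More than $K$ students remain. Some student therefore ends unmatched, and she is rejected at stage $r$.

We first show that nobody is finally held at a stage $h\le r-2$. Suppose that college $j_0$ finally holds a student at such a stage $h$. Let $z_j$ be the number of applications of stage $h+1$ or later that college $j$ rejects. Then $z_{j_0}=0$. College $j$ receives at most $v_{j-h-1}$ applications of stage $h+1$, and at most $z_{j-1}$ of later stages. So
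$$
z_j\le(z_{j-1}+v_{j-h-1}-q)_+ .
$$
Going around the ring from $j_0$, we see that each $z_j$ is zero or is bounded by an arc sum. Hence $z_j\le q/10$ for all $j$. Each college thus receives at most $q/10$ applications of stage $h+2$ or later, and rejects none of them. This contradicts the rejection at stage $r$.

It follows that all students reach stage $r-1$. Let $x_a$ be the number with start $a$ who are finally held at that stage. College $a+r$ receives exactly $v_a-x_a$ applications of stage $r$. It also holds $x_{a+1}$ students of stage $r-1$, who have lower priority. Therefore,
$$
x_{a+1}\le(x_a+q-v_a)_+ .
$$
A college that rejects at stage $r$ finally holds nobody of stage $r-1$, so some $x_a$ is zero. Going around the ring again gives $x_a\le q/10$ for all $a$. Since $v_a\ge9q/10$, we obtain $v_a-x_a\ge4q/5$. ∎

**Proof of Theorem 3.2:** The idea is to arrange that, at each size $n$, some ring is near a transition $V_r=K$. Put
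$$
g=\lfloor(N/(2\ell^2))^{1/3}\rfloor,\qquad q=\ell g^2,\qquad w=\ell g,\qquad K=\ell q=w^2 .
$$
By choosing $c_0$ small, we may assume that $g$ exceeds any given absolute constant. Below, $o(1)$ refers to $g\to\infty$, uniformly in the other parameters, and the constants in $O(\cdot)$ are absolute.

*The environment.* Take $g$ disjoint rings. They contain $g\ell\le(N\ell)^{1/3}$ colleges. For $1\le h\le g$ and $2\le r\le\ell$, let a student belong to ring $h$ and have $T\ge r$ with probability
$$
p_{h,r}=\frac{K-e(h,r)\,w}N,\qquad\text{where }e(h,r)=(h-1)(\ell-1)+r-2 .
$$
Starts and lottery numbers are uniform and independent. All other students have empty lists.

The index $e(h,r)$ runs through $0,1,\dots,g(\ell-1)-1$, and $w/2\le g(\ell-1)<w$. So $p_{h,r}$ is positive and decreasing in $r$. Also, $\sum_hp_{h,2}\le gK/N\le1/2$. The distribution is thus well defined.

*A ring near its transition.* Fix $n\in[N,2N]$. Since $w(1-N/n)\in[0,w/2]$, there is a pair $(h,r)$ with $|e(h,r)-w(1-N/n)|\le1$. For this pair, $|np_{h,r}-K|\le2w$.

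Condition on the indices and types of the students in the other rings. This fixes their contribution to $\hat\theta_n$. The remaining $n'$ students are i.i.d. from $P$ conditioned on a set of probability $\rho\ge1/2$. By Chebyshev's inequality, $|n'-n\rho|\le\sqrt n$ with probability at least $3/4$. We work on that event, with conditional probabilities.

In ring $h$, the count $V_r$ is binomial with mean $K+O(w)$ and success probability at most $1/g$. Its variance is $w^2(1+o(1))$. By the Berry–Esseen theorem, there is an absolute constant $c_1>0$ such that, for large $g$, each of the events
$$
E_+=\{K<V_r\le K+w/2\},\qquad E_-=\{K-w/2\le V_r\le K\}
$$
has probability at least $2c_1$.

If $r>2$, the difference $V_{r-1}-V_r$ is binomial with mean between $(1-o(1))w$ and $(2+o(1))w$. It lies in $(w/2,3w)$ with probability $1-o(1)$. The same is true of $V_r-V_{r+1}$ if $r<\ell$. On $E_+\cup E_-$, these bounds give $|V_{r'}-K|\le4w$ for every $r'\in\{r-1,r,r+1\}\cap[2,\ell]$.

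Given $V_{r'}$, the starts of the students it counts are i.i.d. uniform. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $V$ i.i.d. draws has uniform error above $x$ with probability at most $2e^{-2Vx^2}$. Suppose that $|V_{r'}-K|\le4w$. Since $q=gw$, the inequality shows that, with probability $1-o(1)$, the count in every arc $\mathcal I$ is within $q/20$ of $|\mathcal I|V_{r'}/\ell$. As $4w\le q/20$ for large $g$, level $r'$ is then balanced.

We remove from $E_+$ and $E_-$ the outcomes on which any of these statements fails. Each event still has probability at least $c_1$.

*The two outcomes.* On $E_+$, we have $V_r>K$, and $V_{r+1}\le K$ if $r<\ell$. By Lemma 5.3, each college of ring $h$ receives at least $4q/5$ applications of stage $r$ and at most $q/10$ of later stages. It therefore holds at least $4q/5$ students at stage $r$.

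On $E_-$, we have $V_r\le K$, and $V_{r-1}>K$ if $r>2$. In the same way, each college holds at least $4q/5$ students at stage $r-1$. When $r=2$, the required stage 1 applications are guaranteed by $v_{2,a}\ge9q/10$.

The number of students of ring $h$ assigned at an odd stage is thus at least $4K/5$ on one event and at most $K/5$ on the other. For any $y$, one of the two events forces $|\hat\theta_n-y|\ge3K/(10n)$. Removing the conditioning, we obtain
$$
\mathbf P\left\{|\hat\theta_n-y|\ge\frac{3K}{20N}\right\}\ge\frac{3c_1}4 .
$$
Finally, $K/N=\ell^2g^2/N\ge(\ell^2/N)^{1/3}/7$. ∎

**Proof of Corollary 3.2:** Take the open and closed lower half-lines ending at the $i/n$ quantiles of $X_1$, for $1\le i<n$, together with $\varnothing$ and $\mathbf R$. There are at most $2n$ such sets. Every set $(-\infty,x]$ lies between two of them whose probabilities differ by at most $1/n$. Do the same for $Z_{Y_{1,n}}$.

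The supremum in the corollary exceeds the largest deviation over the at most $4n^2$ product sets by no more than $2/n$. Apply Theorem 3.1(i) to each product set and sum the bounds. ∎
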